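# Re-entrance in the Ashkin–Teller neural network with many colours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully connected Ashkin–Teller neural networks with linked patterns and Hebbian two- and four-neuron couplings are studied without the replica-symmetric approximation. For every $\varepsilon>0$ a network is constructed whose critical capacity, in suitable units, is at most $\varepsilon^2$ at zero temperature and lies between $(T-\varepsilon)^2$ and $(T+\varepsilon)^2$ for $\varepsilon\le T\le1$. Given enough colours, thermal noise can therefore raise the capacity by an arbitrarily large factor. The proof uses recent theorems on the Parisi measure of the Sherrington–Kirkpatrick model. A converse holds for all such networks as long as there are at least as many patterns as sites: almost perfect equilibrium retrieval at temperature $T$ and loading $\alpha$ forces an overlap bounded away from zero at $(tT,t^2\alpha)$, $t<1$.

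## 1. Introduction

In the Ashkin–Teller neural network (ATNN) each site carries binary neurons of different types, or colours. Each colour forms a Hopfield network, and the colours interact through four-neuron terms. Bollé and Kozłowski [1] solved the two-colour model near saturation in the replica-symmetric approximation. They found that the line where retrieval states appear and the line where they become global minima both bend back at low temperature. For equal couplings the capacity is $0.1839$ at $T=0$ and $0.1851$ at $T=0.09$. They read this gain of $0.6\%$ as a sign of replica-symmetry breaking.

This reading is well supported for the Hopfield model [2,3]. Its free energy is now known rigorously [4], and a numerical solution of the resulting formula shows no re-entrance of the critical capacity within the numerical uncertainty [5]. For higher-order networks, gains of up to $54\%$ on the thermodynamic line have been reported within replica symmetry [6]. Outside Hebbian networks, inverse freezing occurs in the full replica solution of a spin-1 glass [7], and re-entrance has been proved near the triple point of Ising $p$-spin glasses [8]. We know of no proof that the exact capacity of a Hebbian network can increase with temperature.

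Here we ask how large the gain can be if we keep the couplings and the learning rule of [1] but allow more colours, as in [9]. We show that it is unbounded. There are networks for which both lines are arbitrarily close to the parabola $\alpha=\alpha_0T^2$ for $0\le T\le1$ (Theorem 1). We also show that, with at least as many patterns as sites, the equilibrium overlap cannot fall from almost one to almost zero on cooling along such a parabola (Theorem 2). In this sense the example is extremal.

The construction attaches many weakly coupled colours to each colour of a well-retrieving core. Decoration with auxiliary spins is an old way of producing re-entrance [10], usually through competing interactions. Here all coupling strengths are positive, and the effect comes from the non-condensed patterns. The added colours are harmless while they are paramagnetic. Once they form a spin glass, they make the core insensitive to the pattern.

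Section 2 defines the model and its free energy. Section 3 compares it with a spin glass and analyses a single decorated colour. Section 4 states and proves the two theorems, and Section 5 contains concluding remarks.

## 2. The model

Each of $N$ sites carries neurons $s_i^a=\pm1$, $a=1,\dots,n$. The patterns $\xi_i^{a\mu}$, $\mu=1,\dots,p$, are independent uniform signs, and we put $s_i^0=\xi_i^{0\mu}=1$. A *channel* is a pair $\nu=\{a,b\}\subset\{0,\dots,n\}$, with $S_i^\nu=s_i^as_i^b$ and $\psi_i^{\nu\mu}=\xi_i^{a\mu}\xi_i^{b\mu}$. A network is a set $\mathcal C$ of channels with strengths $J_\nu>0$ and Hamiltonian

$$H=-\frac12\sum_{\nu\in\mathcal C}J_\nu\sum_{\mu=1}^p\left[N\,m_\nu^\mu(s)^2-1\right],\qquad m_\nu^\mu(s)=\frac1N\sum_i\psi_i^{\nu\mu}S_i^\nu .\tag{1}$$

Channels containing $0$ give two-neuron terms and the others give four-neuron terms. For $n=2$ this is the model of [1]. We take $p=\lfloor\lambda N\rfloor$ with $\lambda>0$, so that the number of patterns per coupling per spin is $\alpha=n\lambda/|\mathcal C|$. The network is fixed as $N\to\infty$, and "whp" means with probability tending to one.

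Fix a finite number $c$ of condensed patterns and overlaps $\mathbf m=(m_\nu^\mu)_{\nu\in\mathcal C,\,\mu\le c}$. Let $\Omega_N(\mathbf m,r)$ be the set of configurations with $|m_\nu^\mu(s)-m_\nu^\mu|\le r$ for all $\nu$ and all $\mu\le c$. Let $f_N(\mathbf m,r)=-\frac TN\ln\sum e^{-H/T}$, where the sum runs over those $s\in\Omega_N(\mathbf m,r)$ with $|m_\nu^\mu(s)|\le r$ for all $\nu$ and all $\mu>c$. At $T=0$ we take the minimum of $H/N$ instead. The free energy is

$$f(\mathbf m)=\sup\{v:\ \text{for some } r>0,\ f_N(\mathbf m,r)\ge v\ \text{whp}\}.\tag{2}$$

This function is lower semicontinuous. Wherever it is finite, Bessel's inequality gives $\sum_\mu(m_\nu^\mu)^2\le1$, so its minimum is attained. A *state* is a finite local minimum of $f$, and an *equilibrium state* is a global minimum. We measure the quality of retrieval by

$$M(\mathbf m)=\frac1{\bar J}\sum_\nu J_\nu\sum_{\mu\le c}(m_\nu^\mu)^2,\qquad \bar J=\sum_\nu J_\nu .$$

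For $c=1$, let $\alpha_c(T)$ be the supremum of the loadings with a state of quality $M\ge1/2$. Define $\alpha_t(T)$ in the same way for equilibrium states.

Our example is the following network $\mathcal N(J,L,k)$.

- The *core* has colours $1,\dots,k$. All channels $\{a,b\}\subset\{0,\dots,k\}$ are present, with strength $J/k$.
- Each core colour $a$ has $L$ further colours of its own, its *satellites*. A satellite $\ell$ of $a$ has the two channels $\{0,\ell\}$ and $\{a,\ell\}$, both of strength $1/L$.

For this network we write

$$\sigma=\sqrt{2\lambda}/L=\sqrt{\alpha/\alpha_0},\tag{3}$$

which defines $\alpha_0$. We take $J\ge2$, so that $\bar J=J(k+1)/2+2k\le2Jk$.

## 3. Mean-field theory without replica symmetry

We work at $T>0$. For a fixed network all free energies are Lipschitz in $T$, so inequalities whose constants do not depend on $T$ extend to $T=0$.

Let $G$ be a standard Gaussian $p'\times N$ matrix, $p'=p-c$, and put $W_\lambda=(G^{\mathsf T}G-p')/N$. Let $Y$ be a GOE matrix with off-diagonal variance $1/N$. Given independent copies $W_\nu$ of $W_\lambda$, the *pressure* of a set $\Omega$ is

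$$P_N(\Omega)=\frac TN\,\mathbb E\ln\sum_{s\in\Omega}\exp\Big[\frac1{2T}\sum_\nu J_\nu\,S^\nu\!\cdot W_\nu S^\nu\Big],$$

where only the matrices are averaged. We set

$$\Psi(\mathbf m)=\inf\{v:\ \text{for some } r>0,\ P_N(\Omega_N(\mathbf m,r))\le v\ \text{whp}\}.$$

Replacing $W_\lambda$ by $\sqrt\lambda\,Y$ gives a spin glass of Sherrington–Kirkpatrick (SK) type, with corresponding quantities $P_N^{\rm SK}$ and $\Psi^{\rm SK}$. Its unconstrained pressure has a limit $\Psi_*$ [11,12].

### 3.1. The non-condensed patterns

We first replace the non-condensed patterns by Gaussian ones. A reduction of this kind appears for the Hopfield model in [4]. We use the interpolation method of [13].

**Lemma 1.** *For every network, $f(\mathbf m)=-\frac12\bar JM(\mathbf m)-\Psi(\mathbf m)$.*

*Proof.* In this proof constants may depend on the network, on $\lambda$ and on $T$. Fix a non-empty set $\Omega$; all estimates are uniform in $\Omega$. Let $\varphi(m)\le m^2/2$ be smooth, equal to $m^2/2$ near $0$ and constant for large $|m|$, with $|\varphi'|\le1$. Put $\|\varphi\|_*=\sup|\varphi'(m)|^3/m^2$ and

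$$F_\varphi=T\ln\sum_{s\in\Omega}\exp\Big[\frac1T\sum_{\nu,\,\mu>c}J_\nu\big(N\varphi(m_\nu^\mu(s))-\tfrac12\big)\Big].$$

The vectors $(\psi_i^{\nu\mu})_\nu$ are independent, bounded and centred, with identity covariance. Interpolate between them and standard Gaussian vectors $g$ by $\sqrt t\,\psi+\sqrt{1-t}\,g$. The third derivatives of $F_\varphi$ in the vector with index $(i,\mu)$ are bounded by

$$\sum_\nu\big\langle C\|\varphi\|_*(m_\nu^\mu)^2+C_\varphi|m_\nu^\mu|/N\big\rangle+C_\varphi/N^2,$$

where $\langle\cdot\rangle$ is the thermal average. This bound survives a bounded change of that vector, which alters the Gibbs weights by a bounded factor and the overlaps by $O(1/N)$. Also, $\max_s\sum_\mu m_\nu^\mu(s)^2$ has bounded mean, by the usual bound on the norm of the pattern matrix. In the $t$-derivative of $\mathbb EF_\varphi$ the second-order terms cancel. Summing the third-order remainders shows that the binary and Gaussian values of $\mathbb EF_\varphi/N$ differ by at most $C\|\varphi\|_*+o(1)$.

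The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}F_\varphi=O(N)$ in the same way. For Gaussian patterns this also holds for $\varphi=m^2/2$. In that case the Gibbs measure is unchanged by rotations of the pattern index. A Gibbs sample therefore has overlap vectors $(m_\nu^\mu)_{\mu>c}$ of bounded length and uniform direction, and their largest entry tends to $0$. Hence the Gaussian value of $\mathbb EF_\varphi/N$ is $P_N(\Omega)+o(1)$ for every admissible $\varphi$. For binary patterns we conclude that whp

$$|F_\varphi/N-P_N(\Omega)|\le C\|\varphi\|_*+o(1).\tag{4}$$

Let $\varphi_1$ be $m^2/2$ times a cut-off equal to $1$ on $[-1,1]$, and let $\varphi_r(m)=r^2\varphi_1(m/r)$. Then $\|\varphi_r\|_*\le Cr$. So, under the constraint $|m_\nu^\mu|\le r$ for $\mu>c$, the pressure of the binary non-condensed patterns is whp at most $P_N(\Omega)+Cr+o(1)$.

For the lower bound, let $\chi\ge0$ be smooth, zero near $0$ and equal to $1$ outside $[-r,r]$. For small $\theta$ apply (4) to $\varphi_{\theta^3}$ and to $\tilde\varphi=\varphi_{\theta^3}-\theta\chi$. Both errors are at most $C_r\theta^3$. A configuration that violates the constraint loses at least $N\theta\min_\nu J_\nu$ in passing to $\tilde\varphi$, so these configurations contribute negligibly to $F_{\tilde\varphi}$. Since $\tilde\varphi\le m^2/2$, the constrained pressure is whp at least $P_N(\Omega)-C_r\theta^3-o(1)$. Now take $\Omega=\Omega_N(\mathbf m,r)$, add the condensed terms, and let $\theta\to0$ and then $r\to0$. ∎

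### 3.2. Comparison with a spin glass

From here on $C$ and $C_0$ are absolute constants. We couple two orthogonally invariant matrices by ordering their eigenvalues and giving them the same independent, Haar-distributed eigenvectors.

**Lemma 2.** *Under this coupling the following hold, with errors $o(1)$ in mean.*

*(i) For $1\le\lambda'<\lambda$,*
$$\big\|W_{\lambda'}/\sqrt{\lambda'}-W_\lambda/\sqrt\lambda\big\|\le1/\sqrt{\lambda'}-1/\sqrt\lambda,\qquad\|W_\lambda-\sqrt\lambda\,Y\|\le1 .$$

*(ii) Let $\lambda\ge100$, $\delta\le1/2$ and $\kappa=1-2/\sqrt\lambda$. The sum of independent matrices $\widetilde W=(1-\delta)W_{\lambda/(1-\delta)}+\kappa\sqrt{\lambda\delta}\,Y$ satisfies $\|\widetilde W-W_\lambda\|\le C\delta$.*

*Proof.* The spectral laws converge, and the extreme eigenvalues converge to the ends of the limiting supports. For $\widetilde W$ this is strong asymptotic freeness [14]. The limiting support of $W_\lambda$ is an interval, so it suffices to compare limiting quantiles.

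We use a continuity-equation argument familiar from free probability. Consider laws with rational $R$-transforms $R_\theta$ depending smoothly on $\theta$. Their Cauchy transforms satisfy

$$1/g+R_\theta(g)=z,\qquad\operatorname{Im}z>0.\tag{5}$$

Suppose that $g$ takes values in a convex set, symmetric about the real axis and containing $0$, on which $|\partial_\theta R_\theta|\le v$. Differentiating (5) gives $\partial_\theta g+\partial_zQ(g)=0$, where $Q(w)=\int_0^w\partial_\theta R_\theta$. Moreover
$$|\operatorname{Im}Q(g)|=\tfrac12|Q(g)-Q(\bar g)|\le v|\operatorname{Im}g| .$$
Take imaginary parts on the line $\operatorname{Im}z=\eta$ and integrate along it. The distribution function $F$ of the Cauchy-smoothed law then obeys $|\partial_\theta F|\le v\,\partial_xF$. Letting $\eta\to0$ shows that all quantiles move with speed at most $v$.

For (i), the limiting law of $W_\lambda/\sqrt\lambda$ has $R_\theta(w)=w/(1-\theta w)$ with $\theta=1/\sqrt\lambda$, and $\theta=0$ corresponds to $Y$. The imaginary part of (5) gives $|g|\le|1-\theta g|$. For $\theta\le1$ this defines a disc or a half-plane, on which $|\partial_\theta R_\theta|=|R_\theta|^2\le1$.

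For (ii), the laws of $W_\lambda/\sqrt\lambda$ and $\widetilde W/\sqrt\lambda$ are joined by

$$R_\theta(w)=\frac{(1-\theta)w}{1-(1-\theta)w/\sqrt\lambda}+\kappa^2\theta w,\qquad0\le\theta\le\delta .$$

Now (5) gives $|g|\le\sqrt2\,(1+|g|/10)$, so $|g|\le2$. On this disc $\partial_\theta R_\theta=\kappa^2w-w[1-(1-\theta)w/\sqrt\lambda]^{-2}$ has modulus at most $C/\sqrt\lambda$. ∎

The next statement lets us exclude metastable states, however shallow they are.

**Proposition 1.** *For every network, every $T\ge0$ and every $\lambda\ge100$, each state satisfies*

$$\Delta(\mathbf m):=\Psi_*-\Psi^{\rm SK}(\mathbf m)\le C_0\bar J.\tag{6}$$

*Proof.* We adapt the comparisons of [11,15]. Split the sites into blocks of sizes $N_1=\lfloor(1-\delta)N\rfloor$ and $N_2=N-N_1$. In each channel write $S=(x,z)$ and $G=(G_1,G_2)$, so that

$$\tfrac12S\cdot W_\lambda S=\tfrac1{2N}\,x\cdot(G_1^{\mathsf T}G_1-p')x+\tfrac1N\,z\cdot G_2^{\mathsf T}G_1x+\tfrac1{2N}\,z\cdot(G_2^{\mathsf T}G_2-p')z .$$

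The maximal modulus of the last term has mean at most $C\sqrt\lambda\,\delta^{3/2}N$.

Except with exponentially small probability, $G_1^{\mathsf T}G_1\ge\kappa^2\lambda N$. Given such a $G_1$, the matrix $G_2^{\mathsf T}G_1$ is distributed as $\kappa\sqrt{\lambda N}$ times a standard Gaussian matrix plus an independent centred matrix. By Jensen's inequality, dropping the latter lowers the pressure.

The remaining cross term has covariance $\kappa^2\lambda\delta(1-\delta)N\,q_xq_z$, up to rounding, where $q_x$ and $q_z$ are the overlaps of two configurations in the two blocks. We have $q_xq_z\le(q_x^2+q_z^2)/2$, with equality for identical configurations. By Gaussian interpolation the pressure therefore decreases again if the cross term is replaced by
$$\tfrac12\kappa\sqrt{\lambda\delta}\;x\cdot Y_1x+\tfrac12\kappa\sqrt{\lambda(1-\delta)}\;z\cdot Y_2z ,$$
with independent GOE matrices of sizes $N_1$ and $N_2$.

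The blocks are now decoupled. The first carries the matrix $\widetilde W$ of Lemma 2. In the second, replacing $\kappa\sqrt{1-\delta}$ by $1$ costs at most $C(1+\delta\sqrt\lambda)\delta N$. Thus, for all sets $\Omega_1$ and $\Omega_2$,

$$P_N(\Omega_1\times\Omega_2)\ge(1-\delta)P_{N_1}(\Omega_1)+\delta P^{\rm SK}_{N_2}(\Omega_2)-C\bar J(\delta+\sqrt\lambda\,\delta^{3/2})-o(1).$$

Take $\Omega_1=\Omega_{N_1}(\mathbf m,r)$ and $\Omega_2=\Omega_{N_2}(0,r)$. Their product lies in $\Omega_N((1-\delta)\mathbf m,2r)$. The condensed patterns are independent of the SK matrices, so the Gibbs mass of $\Omega_2$ tends to one. By Gaussian concentration, $P_{N_2}^{\rm SK}(\Omega_2)\to\Psi_*$ in probability. Hence

$$\Psi((1-\delta)\mathbf m)\ge(1-\delta)\Psi(\mathbf m)+\delta\Psi_*-C\bar J(\delta+\sqrt\lambda\,\delta^{3/2}).$$

Lemma 2(i) gives $\Psi\le\Psi^{\rm SK}+\bar J/2$. With Lemma 1 we obtain

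$$f((1-\delta)\mathbf m)\le f(\mathbf m)-\delta\,[\Delta(\mathbf m)-C_0\bar J]+C\bar J\sqrt\lambda\,\delta^{3/2}.$$

This holds also at $T=0$. If (6) fails, it excludes a local minimum at $\mathbf m$. ∎

### 3.3. One colour with many satellites

A *star* consists of a colour $\tau$ and satellites $s^1,\dots,s^L$, with

$$-H_{\rm star}=\frac1{2\sqrt2}\sum_{\ell=1}^L\big[s^\ell\!\cdot Y_\ell s^\ell+(\tau s^\ell)\cdot Y'_\ell(\tau s^\ell)\big]+h\sum_i\tau_i .$$

Here the GOE matrices are independent and products of spins are taken site by site. Let $F_L(T,h)$ be the limiting pressure. For fixed $\tau$ each satellite is an SK model with critical temperature $1$. Below that temperature the field has almost no effect.

**Proposition 2.** *For all $h>0$ and $T_1<1$,*
$$\lim_{L\to\infty}\ \sup_{0\le T\le T_1}\,[F_L(T,h)-F_L(T,0)]=0 .$$

We use three known results.

**(F1)** Let $\gamma:[0,1)\to[0,1/T]$ be non-decreasing, right-continuous and integrable. Let $\Phi$ solve $\partial_t\Phi=-\frac12(\Phi_{xx}+\gamma\Phi_x^2)$ with $\Phi(1,x)=T\ln2\cosh(x/T)$, or $\Phi(1,x)=|x|$ at $T=0$. The functional $\mathcal P_T(\gamma)=\Phi(0,0)-\frac12\int_0^1t\gamma(t)\,dt$ is Lipschitz in $T$ and in $\gamma\in L^1$. Its minimum $\mathcal P^*_T$ is the SK pressure, and its minimiser $\gamma_T$ is unique. The derivative of $\Phi(0,0)$ in a direction $\dot\gamma$ is $\frac12\int\dot\gamma(t)\,\mathbb E\,\Phi_x(t,Z_t)^2dt$, where $dZ=\gamma\Phi_x\,dt+dB$ and $Z_0=0$ [16–19].

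**(F2)** For $0\le T<1$ we have $\gamma_T(0)=0$. The function $\gamma_T$ is continuous and strictly increasing on an interval $[0,q_T)$, with $q_T>0$ and $q_0=1$, and equals $1/T$ on $[q_T,1)$. This is Theorem 1.1 of the preprint [20] for $T>0$ and Theorem 1.3 of the preprint [21] for $T=0$.

**(F3)** The Parisi formula for convex vector spin glasses [12, Theorems 1.1 and 1.2] reads as follows for the star. Choose levels $0=y_0<\dots<y_I=1/T$. For each of the $2L$ channels choose $0=q^{-1}\le q^0\le\dots\le q^I=1$, and put $q(y)=q^j$ on $[y_j,y_{j+1})$. Give the channel a field $z=\sum_jz^j$, with independent centred Gaussian $z^j$ of variance $(q^j-q^{j-1})/2$. Let $\mathcal E_jX=y_j^{-1}\ln\mathbb E_je^{y_jX}$, where $\mathbb E_j$ averages the fields of level $j$, and let $\mathcal E_0=\mathbb E_0$. Then $F_L(T,h)$ is the infimum, over all these choices, of

$$\mathcal E_0\cdots\mathcal E_I\Big[T\ln\sum_{\tau,s}e^{[h\tau+\sum_\ell s^\ell(z_\ell+\tau z'_\ell)]/T}\Big]-\frac18\sum_\ell\int_0^{1/T}\!\big(2-q_\ell^2-q_\ell'^2\big)\,dy.\tag{7}$$

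Compositions $\mathcal E$ of the maps $\mathcal E_j$ are monotone and convex. They commute with adding constants and are additive over independent satellites. We need three further properties.

**(E1)** If all exponents $y_j$ in $\mathcal E$ are at least $\theta>0$, and $\max_{l\le d}X_l\le X\le\theta^{-1}\ln\sum_{l\le d}e^{\theta X_l}$, then
$$0\le\mathcal EX-\max_l\mathcal EX_l\le\theta^{-1}\ln d .$$
This is Minkowski's inequality in $L^{y_j/\theta}$, applied level by level. In particular, for step functions $\gamma$,

$$0\le\Phi(t,x)-|x|-\frac12\int_t^1\gamma\le\frac{\ln2}{\gamma(t)}.\tag{8}$$

**(E2)** If $X$ is 1-Lipschitz in each of the $2L$ fields, raising all exponents by $\theta$ raises $\mathcal EX$ by at most $\theta L/2$. Indeed, the Gaussian logarithmic Sobolev inequality bounds the derivative in $y_j$ by half the total variance of level $j$.

**(E3)** Let $X^{(j-1)}=\mathcal E_jX^{(j)}$, and let $\tilde{\mathbb E}$ have density $\prod_je^{y_j(X^{(j)}-X^{(j-1)})}$. For derivatives $\partial,\partial'$ in two parameters put $a_j=\tilde{\mathbb E}\,\partial X^{(j)}\partial'X^{(j)}$ and $b_j=\tilde{\mathbb E}\,\partial\partial'X^{(j)}$. Differentiation shows that $\partial X^{(j)}$ is a martingale under $\tilde{\mathbb E}$ and that $b_{j-1}=b_j+y_j(a_j-a_{j-1})$.

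**Lemma 3.** *Let $T_n\to T\ge0$, and let $\gamma_n$ be step functions with $\mathcal P_{T_n}(\gamma_n)-\mathcal P^*_{T_n}\to0$. Then $\gamma_n\to\gamma_T$ at the continuity points of $\gamma_T$ in $(0,1)$.*

*Proof.* By Helly's theorem we may assume that $\gamma_n\to\gamma$ almost everywhere, with values in $[0,\infty]$. For $T>0$ the claim follows from (F1).

For $T=0$ we have $\mathcal P_0(\gamma_n)\le\mathcal P_{T_n}(\gamma_n)\to\mathcal P_0^*$. For $v<1$ write $\gamma^v(t)=\sqrt v\,\gamma(vt)$. The lower bound in (8) at $t=v$ and Brownian scaling give

$$\mathcal P_0(\gamma_n)\ge\sqrt v\,\mathcal P_0(\gamma_n^v)+\frac{1-v}{2v}\int_0^vt\gamma_n(t)\,dt .$$

Since $\mathcal P_0(\gamma_n^v)\ge\mathcal P_0^*$, we get $\limsup_n\int_0^vt\gamma_n\le2\mathcal P_0^*$ for every $v$. So $\gamma$ is integrable, and the $\gamma_n$ are uniformly bounded on each $[0,v]$. The same inequality now yields $\sqrt v\,\mathcal P_0(\gamma^v)\le\mathcal P_0^*$. Letting $v\to1$ shows that $\gamma$ is the minimiser. ∎

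Fix $y_*\in(0,1)$. We may assume that $y_*=y_{j_*}$ is one of the levels, by inserting a level of zero variance. Put $\mathcal A=\mathcal E_0\cdots\mathcal E_{j_*}$ and $\mathcal B=\mathcal E_{j_*+1}\cdots\mathcal E_I$.

For one satellite with paths $q,q'$, let $\bar q=(q+q')/2$, and let $\gamma=y_j$ on $[\bar q^{\,j-1},\bar q^{\,j})$. Put $u_\pm=\sum_{j\le j_*}(z^j\pm z'^j)$ and $\phi=\Phi(\bar q(y_*),\cdot)$. Then $\mathcal B[T\ln2\cosh((z\pm z')/T)]=\phi(u_\pm)$. Define

$$e=\mathcal P_T(\gamma)-\mathcal P_T^*+\frac1{16}\int_0^{1/T}(q-q')^2dy,\qquad g=\mathcal A\phi(u_+)-\mathcal A\big[\tfrac12\phi(u_+)+\tfrac12\phi(u_-)\big].$$

Both are non-negative, $g$ by convexity and the symmetry $z'\to-z'$.

**Lemma 4.** *There is $\eta=\eta(y_*,T_1)>0$ such that $e\le\eta$ implies $g\ge\eta$ for all $0<T\le T_1$.*

*Proof.* Otherwise there is a sequence with $T_n\to T<1$, $e_n\to0$ and $g_n\to0$. By Lemma 3 and (F2), $\bar q_n$ converges on $(0,1)$ to a continuous function. The monotone functions $q_n$ and $q_n'$ converge to the same function in $L^2(0,1)$, and hence pointwise. So $\rho_n=(q_n-q_n')/2$ tends to $0$ on $(0,1)$.

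We first make $u_+$ and $u_-$ independent. At level $j$ their covariance is $\rho^j-\rho^{j-1}$. Multiply these covariances by $\theta\in[0,1]$. Apply (E3) to $\frac12\phi(u_+)+\frac12\phi(u_-)$, with derivatives in $u_+$ and $u_-$, so that $b_{j_*}=0$ and $|a_j|\le1$. The $\theta$-derivative of the second term of $g$ is

$$\sum_{j\le j_*}(\rho^j-\rho^{j-1})(b_j+y_ja_j)=y_*\rho(y_*)a_{j_*}-\sum_{j<j_*}\rho^j(y_{j+1}-y_j)a_j ,$$

which tends to $0$ uniformly in $\theta$.

For independent $u_\pm$ that term equals $2\mathcal A[\frac12\phi(u_+)]$, which is $\mathcal A\phi(u_+)$ with all exponents halved. Let $\Phi^\theta$ be the solution in (F1) when $\gamma_n$ is multiplied by $\theta$ on $[0,\bar q_n(y_*))$. We have shown that $g_n=\Phi^1(0,0)-\Phi^{1/2}(0,0)+o(1)$.

By (F2) and Lemma 3 there are $0<t_1<t_2$ and $a>0$ such that $a\le\gamma_n<y_*$ on $[t_1,t_2]$ for large $n$. On this interval, for $\theta\ge1/2$, inequality (8) gives $\Phi^\theta(t,x)-\Phi^\theta(t,0)\ge|x|-2/a$. By convexity, $|\Phi_x^\theta|\ge1/2$ for $|x|\ge4/a$. Up to time $t_2$ the drift of $Z$ has modulus at most $1$. The derivative formula in (F1) therefore gives

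$$\liminf_n g_n\ge\frac{a(t_2-t_1)}{16}\,\mathbb P\big(|B_{t_1}|\ge1+4/a\big)>0,$$

a contradiction. ∎

*Proof of Proposition 2.* The difference is non-negative because $F_L$ is even and convex in $h$. For the upper bound, choose paths for which (7) at $h=0$ is within $1/L$ of its infimum.

Keeping only $\tau=1$ bounds (7) from below by $L\mathcal P_T^*+\sum_\ell e_\ell$. On the other hand, Gaussian concentration and a maximum over the $2^N$ values of $\tau$ give $F_L(T,0)\le L\mathcal P_T^*+\sqrt L+1$. Thus $\sum_\ell e_\ell\le\sqrt L+2$, and for large $L$ at least half of the satellites have $g_\ell\ge\eta$. With $U_\pm=\sum_\ell\phi_\ell(u_{\ell\pm})$ and $\bar U=(U_++U_-)/2$, this gives

$$\mathcal A\bar U\le\mathcal AU_+-\eta L/2 .\tag{9}$$

Let $X_h$ be $\mathcal B$ applied to the square bracket in (7). Using the same paths at field $h$, we have
$$F_L(T,h)-F_L(T,0)\le\mathcal AX_h-\mathcal AX_0+1/L .$$
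The function $X_h$ is convex and 1-Lipschitz in $h$. By (E1), for every real $h$,

$$0\le X_h-\max(U_++h,\,U_--h)\le1/y_* .\tag{10}$$

Put $D=U_+-U_-$, and let $\chi$ be the indicator of $|D|<2\sqrt L$. If $D\le-2\sqrt L$, then (10) gives $X_{\sqrt L}-X_0\le-\sqrt L+1/y_*$. For $L\ge h^2$, convexity then gives $X_h-X_0\le-h+h/(y_*\sqrt L)$. In all cases, therefore,
$$X_h\le X_0+h\operatorname{sgn}D+2h\chi+\frac h{y_*\sqrt L},$$
and so

$$\mathcal AX_h\le\tfrac12\mathcal A(X_0+2h\operatorname{sgn}D)+\tfrac12\mathcal A(X_0+4h\chi)+\frac h{y_*\sqrt L}.\tag{11}$$

The function $t\mapsto\mathcal A(X_0+t\operatorname{sgn}D)$ is even, by the symmetry $z'\to-z'$. By (E3) its second derivative is at most $y_*$. Hence $\mathcal A(X_0+2h\operatorname{sgn}D)\le\mathcal AX_0+2y_*h^2$.

For the other term take $t=\eta L/2-\sqrt L$. By (10),
$$X_0+t\chi\le1/y_*+\max(U_+,\,U_-,\,\bar U+\eta L/2).$$
By (9) and (10), $\mathcal A$ of each of these three functions is at most $\mathcal AX_0$. Raising all exponents by $L^{-1/2}$ and using (E1) and (E2) gives
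$$\mathcal A(X_0+t\chi)\le\mathcal AX_0+1/y_*+2\sqrt L .$$
By convexity in $t$, it follows that $\mathcal A(X_0+4h\chi)\le\mathcal AX_0+O(L^{-1/2})$.

Thus (11) gives $F_L(T,h)-F_L(T,0)\le y_*h^2+O(L^{-1/2})$, uniformly in $T\le T_1$. Since $y_*$ is arbitrary, the proposition follows. ∎

## 4. Results

The channels of $\mathcal N(J,L,k)$ fall into four classes: core or satellite, and two-neuron or four-neuron.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there are $J,L,k$ such that $\mathcal N(J,L,k)$ has the following properties for all $c\ge1$, $\alpha>0$ and $0\le T\le1$.*

*(a) If $T\le\sqrt{\alpha/\alpha_0}-\varepsilon$, then in every state and for every $\mu\le c$ the mean of $(m_\nu^\mu)^2$ over each of the four classes is at most $\varepsilon$.*

*(b) If $T\ge\sqrt{\alpha/\alpha_0}+\varepsilon$, then in every equilibrium state there is a pattern $\mu$ for which the mean of $(m_\nu^\mu)^2$ over each core class is at least $1-\varepsilon$. Moreover $M\ge1-\varepsilon$.*

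*Consequently, for $0\le T\le1$,*
$$\alpha_0\max(T-\varepsilon,0)^2\le\alpha_t(T)\le\alpha_c(T)\le\alpha_0(T+\varepsilon)^2 .$$

**Theorem 2.** *Consider any network (1), and let $T>0$, $0<t<1$ and $t^2\lambda\ge1$. Let $M$ be the quality of an equilibrium state at $(T,\lambda)$, and $M'$ that of an equilibrium state at $(tT,t^2\lambda)$, with the same $c$. Then*
$$M'\ge M-2\sqrt{1-M}-0.97 .$$
*In particular, $M\ge1-10^{-5}$ implies $M'\ge0.02$.*

In the proof of Theorem 1 we take $J$, $L$ and $k$ sufficiently large, in this order. Each depends only on $\varepsilon$ and on the preceding ones.

### 4.1. Loss of retrieval at low temperatures

We prove Theorem 1(a). Here $\sigma\ge\varepsilon$ and $T/\sigma\le T_1:=1/(1+\varepsilon)$. For large $L$ we have $\lambda\ge100$, so by Proposition 1 every state has

$$\Delta(\mathbf m)\le2C_0Jk.\tag{12}$$

Put $h=4(1+C_0J/\varepsilon)/\varepsilon$. By Proposition 2 we can take $L$ so large that the field $h$ raises $F_L$ by at most $1$ at all temperatures up to $T_1$.

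By (3), the satellite channels of the SK version form $k$ independent stars, each multiplied by $\sigma$. The core channels add a centred Gaussian process of variance at most $N\lambda J^2/2$ on $2^{kN}$ configurations. This raises any pressure by an amount between $0$ and $\sigma JL\sqrt k$. In particular $\Psi_*\ge\sigma kF_L(T/\sigma,0)$.

*Core overlaps.* Fix $\mu\le c$ and $b\in\{0,\dots,k\}$. Let $\bar m=k^{-1}\sum_{a\ne b}|m_{ab}^\mu|$, with $a$ running over $\{0,\dots,k\}$. On $\Omega_N(\mathbf m,r)$, with $\epsilon_a=\pm1$ the sign of $m_{ab}^\mu$,

$$\sum_{a\ne0,b}\ \sum_i\epsilon_a\,\xi_i^{a\mu}\xi_i^{b\mu}s_i^b\,s_i^a-N(k\bar m-1-kr)\ge0 .$$

Add $\sigma h/T$ times this quantity to the exponent and drop the constraint. For fixed $s^b$, each star $a\ne b$ then sees a field of modulus $\sigma h$, whose signs can be gauged away. By Gaussian concentration, maximising their total pressure over the values of $s^b$ adds at most $\sigma\sqrt{kL}$. Therefore

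$$\Psi^{\rm SK}(\mathbf m)\le\sigma\big[kF_L(T/\sigma,0)+k-h(k\bar m-1)+\sqrt{kL}+JL\sqrt k\big].$$

For large $k$ this gives $\Delta(\mathbf m)\ge\sigma k(h\bar m-2)$, and (12) yields $\bar m\le\varepsilon/2$. The case $b=0$ settles the two-neuron class. Averaging over $b\ge1$ settles the four-neuron class.

*Satellite overlaps.* We use the standard second-moment argument for weak spikes [22]. Within one satellite class $\mathcal C'$, the $kL$ vectors $\psi^{\nu\mu}$ with fixed $\mu$ are independent and uniform. Add $\psi^{\nu\mu}(\psi^{\nu\mu})^{\mathsf T}/2N$ to $Y_\nu$ for each $\nu\in\mathcal C'$.

The new law of the matrices has a density with respect to the old one. Its second moment per channel is $\mathbb E\exp[(\psi\cdot\psi')^2/8N]\le2/\sqrt3$, where $\psi'$ is an independent copy of $\psi$. Events that hold whp therefore continue to do so. In particular the unconstrained pressure is still at most $\Psi_*+o(1)$. Restricting the sum to $\Omega_N(\mathbf m,r)$ and letting $r\to0$ gives

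$$\Delta(\mathbf m)\ge\frac\sigma{4\sqrt2}\sum_{\nu\in\mathcal C'}(m_\nu^\mu)^2 .$$

By (12), the mean over $\mathcal C'$ is at most $12C_0J/(\varepsilon L)$. This is at most $\varepsilon$ for large $L$. ∎

### 4.2. Retrieval at higher temperatures

We prove Theorem 1(b). Now $T\ge\varepsilon$, $\sigma/T\le1-\varepsilon$ and $\lambda\le L^2/2$. We use the Gaussian form of Lemma 1. We call the terms of the condensed patterns the *signal* and the other terms the *noise*.

*The satellites drop out.* Put $x=1/(LT)$ and fix the core configuration. Let $Z$ be the noise partition function of one satellite. Its law does not depend on the core configuration. If $q$ is the overlap of two independent uniform configurations, Gaussian integration gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\Big[1-\frac{x^2q^2}{(1-x)^2}\Big]^{-p'}\le\mathbb E\exp\Big[\frac{\sigma^2}{T^2(1-2x)}\,\frac{Nq^2}2\Big].$$

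For large $L$ we have $\sigma^2<T^2(1-2x)$, so this is bounded in $N$. The Paley–Zygmund inequality and concentration then give $\mathbb E\ln Z=\ln\mathbb EZ-o(N)$.

The signal of the satellite adds $\frac12s\cdot Ks$ to the exponent, where $K\ge0$ has rank at most $2c$ and whp has norm at most $3x<1$. It can only increase $Z$, and it multiplies $\mathbb EZ$ by at most $(1-3x)^{-c}$. By Jensen's inequality in both directions, the satellites thus add the same constant, up to $o(1)$, to the pressure of every set of core configurations.

*Reduction to the core.* In the same way, the noise of one core channel adds an amount between $0$ and $\lambda J^2/(2Tk^2)$. For large $k$ the $k$ two-neuron channels together add at most $1$. For a set $\Gamma$ of core configurations, let $Q(\Gamma)$ be its pressure with only the core signal and the four-neuron core noise.

Let $\mathbf m$ be an equilibrium state, and let $\Gamma_r$ be the set of core configurations whose overlaps are within $r$ of those of $\mathbf m$. We claim that

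$$Q(\Gamma_r)\le Q(\text{all})-2\quad\text{cannot hold whp.}\tag{13}$$

Indeed, covering the cube of overlaps by finitely many small cells shows that the total pressure, signal included, is whp at most $-\min f+o(1)$. The inequality in (13) would then give $f(\mathbf m)\ge\min f+1$.

Put $\delta_\nu=1-\sum_\mu(m_\nu^\mu)^2\ge0$. Let $d$ be its mean over the core channels, and $d_b$ its mean over those containing $b$. The core signal per site is $J(k+1)(1-d)/4$. Hence
$$Q(\Gamma_r)\le J(k+1)(1-d)/4+k\ln2+\lambda J^2/T+O(r).$$
A stored pattern gives $Q(\text{all})\ge J(k+1)/4$. For large $k$, (13) therefore implies $d\le4/J$.

*A single pattern is retrieved.* Let $\Lambda^\nu=\sum_{\mu\le c}m_\nu^\mu\psi^{\nu\mu}$. In the site average, as $N\to\infty$ and $r\to0$, we have $\|S^\nu-\Lambda^\nu\|_2^2=\delta_\nu$ and $\|\Lambda^\nu\|_4^4\le3$. For three channels $1,2,3$ forming a triangle, $S^1S^2S^3=1$, whereas the site average of $\Lambda^1\Lambda^2\Lambda^3$ is $\sum_\mu m_1^\mu m_2^\mu m_3^\mu$. Replacing the factors one at a time and using Hölder's inequality, we find

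$$\sum_\mu m_1^\mu m_2^\mu m_3^\mu\ge1-2\big(\sqrt{\delta_1}+\sqrt{\delta_2}+\sqrt{\delta_3}\big).$$

Let $u_b^\mu$ and $v_b^\mu$ be the means of $(m_\nu^\mu)^2$ over the core channels that contain and avoid $b$, respectively. Average over the core triangles through $b$ and apply the Cauchy–Schwarz inequality. This gives
$$\sum_\mu u_b^\mu\sqrt{v_b^\mu}\ge1-\zeta_b,\qquad\zeta_b=4\sqrt{d_b}+2\sqrt{3d}.$$
Both $\sum_\mu u_b^\mu$ and $\sum_\mu v_b^\mu$ are at most $1$. If $\zeta_b\le1/8$, one pattern $\mu$ therefore has $v_b^\mu\ge1-2\zeta_b$, and all the others have $\sqrt{v_b}\le1/2$. For that pattern,

$$u_b^\mu\ge1-2\zeta_b,\qquad v_b^\mu\ge1-2\zeta_b.\tag{14}$$

*The individual neurons are retrieved.* Choose $b$ with $d_b\le d$. Then (14) gives a pattern $\mu$ with $u_b^\mu\ge1-C/\sqrt J$. If $b\ne0$, consider the map $s_i^a\mapsto s_i^as_i^b\xi_i^{b\mu}$, $1\le a\le k$. It is at most $2^N$-to-one and preserves all four-neuron core variables. It changes the two-neuron signal from $J(1-d_0)/2$ to at least $Ju_b^\mu/2$.

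By (13), $J(u_b^\mu-1+d_0)/2\le2+\ln2$. Hence $d_0\le C/\sqrt J$, which also holds if $b=0$. Applying (14) with $b=0$, we obtain a pattern whose two core means are both at least $1-CJ^{-1/4}$. The satellites carry a fraction at most $4/J$ of $\bar J$. Taking $J$ large proves (b). The bounds on the capacities follow from (a) and (b) with $c=1$. ∎

### 4.3. A limit to re-entrance

We prove Theorem 2. Let $f$ and $f'$ be the free energies at $(T,\lambda)$ and $(tT,t^2\lambda)$. By Lemma 1, $f'/t$ is a free energy at temperature $T$, with signal $\bar JM(\mathbf m)/2t$ and noise matrices $W_{t^2\lambda}/t$. By Lemma 2(i), in each channel

$$W_{t^2\lambda}/t=W_\lambda+(1/t-1)V,\qquad\|V\|\le1+o(1),\qquad\operatorname{tr}V=o(N).$$

The eigenvectors of $V$ are Haar distributed and independent of its eigenvalues $v_i$.

For a fixed sign vector $S$ and $x\in(0,1)$, write the uniform direction of $S$ in the eigenbasis as a normalised Gaussian vector. Chernoff's bound, given the eigenvalues, yields

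$$\mathbb P(S\cdot VS\ge xN)\le\prod_i\Big[1-\frac{x(v_i-x)}{1-x^2}\Big]^{-1/2}\le(1-x^2)^{N/4}e^{o(N)} .$$

The second inequality holds because, by convexity, the worst case is $v_i=\pm1$ in equal numbers. Since $1-0.97^2<1/16$, whp all $2^N$ sign vectors satisfy $S\cdot VS\le0.97N$.

Let $\Pi$ project onto the span of the condensed patterns of the channel. Rotation invariance and $\operatorname{tr}V=o(N)$ give $\|\Pi V\Pi\|\to0$ in probability. Hence
$$S\cdot VS\ge-2\sqrt N\,\|S-\Pi S\|-o(N).$$

We sum these two bounds over the channels and use the concavity of the square root. For every $\mathbf m$ of finite free energy we get

$$M(\mathbf m)-2\sqrt{1-M(\mathbf m)}\ \le\ \frac{2\,[f(\mathbf m)-f'(\mathbf m)/t]}{(1/t-1)\bar J}\ \le\ M(\mathbf m)+0.97 .$$

The middle expression is at least as large at a minimiser of $f'$ as at a minimiser of $f$. This proves the theorem. ∎

## 5. Concluding remarks

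We have shown that re-entrance is a property of the exact free energy of some Ashkin–Teller networks with positive two- and four-neuron coupling strengths. The ratio of the largest capacity to the capacity at $T=0$ is about $1.006$ in the replica-symmetric solution of [1]. In Theorem 1 it is at least $(1-\varepsilon)^2/\varepsilon^2$. On cooling, the metastable retrieval states disappear along with the equilibrium ones, including crossed and mixed states with appreciable mean overlaps.

Replica-symmetry breaking does not remove the effect. The proof uses its precise form, namely that the Parisi measure of the SK model has weight arbitrarily close to the origin but no atom there.

The results have some limitations. The gain compares one network with itself at two temperatures, and we claim no record for the information stored per coupling. The number of colours is not explicit, because Lemma 4 uses compactness. Theorem 2 concerns equilibrium states with $p\ge N$, and its constants are not optimised. Whether the exact two-colour model is re-entrant remains open.
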